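\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{block}[1]{\begin{quote}\textbf{#1.}\ }{\end{quote}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Bs}{B^{\mathrm{s}}}
\newcommand{\Ba}{B^{\mathrm{a}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
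\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{span}

\title{Last-iterate convergence of primal-dual proximal splitting\\ with nonlinear coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the residual and the gap of the last iterate of primal-dual proximal splitting are $o(1/\sqrt N)$ for nonlinear couplings that are convex-concave up to the strong convexity of the nonsmooth terms. The rate is sharp, and holds for all step lengths that make the Bregman divergence of the method non-negative. The proof rests on a bound for the asymmetry of this divergence.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider, on Hilbert spaces $X$ and $Y$, the saddle-point problem
\begin{equation}
    \label{eq:S}\tag{S}
    \min_{x\in X}\max_{y\in Y}~F(x)+K(x,y)-G_*(y),
\end{equation}
with a coupling $K\in C^1(X\times Y)$ and convex, proper, lower semicontinuous $F$ and $G_*$. Valkonen \cite{V} analyses the \emph{primal-dual proximal splitting} (PDPS) for \eqref{eq:S}, an extension of the method of Chambolle and Pock \cite{CP}, as a proximal point method. Its proximal term is the Bregman divergence $B^0$ generated by
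\begin{equation}
    \label{eq:J0}
    J^0(x,y):=\frac1{2\tau}\norm{x}^2+\frac1{2\sigma}\norm{y}^2-K(x,y),
\end{equation}
where $\tau,\sigma>0$ are the step lengths. Under ellipticity of $B^0$ and conditions of growth and continuity, weak cluster points of the iterates are critical points \cite[Theorem 2]{V}. For convex-concave $K$ and $B^0\ge0$, the gap of the \emph{running averages} is $O(1/N)$ \cite[Theorem 5]{V}. A rate for the iterates themselves is obtained there only under quadratic growth in both variables.

We provide such a rate without this growth, and with no change to the method or its step lengths. Suppose that \eqref{eq:S} has a saddle point and that, on $\dom F\times\dom G_*$, the coupling is convex-concave with Lipschitz gradient and $B^0\ge0$. Our main result, Theorem~\ref{thm:main}, states that the residual of the optimality conditions and the partial gap at the $N$th iterate are $o(1/\sqrt N)$, with a dimension-independent $O(1/\sqrt N)$ bound, and that the entire sequence converges weakly. The theorem also admits non-convex-concave $K$ when the strong convexity of $F$ and $G_*$ compensates for it. Theorem~\ref{thm:modified} gives the same conclusions for the modified, fully explicit method of \cite{V}.

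\begin{block}{Notation}
All spaces are real. We write $\ip{\cdot}{\cdot}$ for both inner and dual products, $N_X:=\frac12\norm{\cdot}_X^2$, and $\delta_S$ for the indicator function of a set $S$. As in \cite{V}, $u=(x,y)$, $u^k=(x^k,y^k)$, and so on.
\end{block}

\subsection{Sample problems and known rates}

The following problems have the form \eqref{eq:S} with $K$ not bilinear:
\begin{itemize}[label={--}]
    \item Convex programs with constraints $A_i(x)\le0$, and their exact penalisations. Here $K(x,y)=\sum_i y_iA_i(x)$ is convex-concave only for $y\ge0$. For this reason we take care to impose assumptions only on $\dom F\times\dom G_*$.
    \item Inverse problems $\min_x F(x)+G(A(x))$ with a nonlinear operator $A$. Here $K(x,y)=\ip{A(x)}{y}$ need not be convex in $x$.
    \item Smooth convex-concave games with constraints or nonsmooth penalties.
\end{itemize}

For bilinear $K$, the PDPS is a proximal point method in a fixed quadratic metric \cite{HY}. The lengths of its steps in that metric then decrease monotonically, and the last-iterate rate follows as in \cite{BL}. Davis \cite{Davis} proves non-ergodic rates for a large class of primal-dual methods with linear coupling, and Evens, Pas, Latafat, and Patrinos \cite[Theorem 2.11]{EPLP} treat comonotone operators with linear semidefinite preconditioners. These arguments need the preconditioner to be linear, which $\nabla J^0$ is not.

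For nonlinear convex-concave couplings, Hamedani and Aybat \cite{HA} prove the convergence of the iterates and ergodic rates. Their method with constant steps is the PDPS when $K$ is affine in $y$. The sublinear rates of the recent related method \cite{LLC} are ergodic as well. Non-ergodic rates are obtained there under strong convexity, and in \cite{adaptive} under metric subregularity. To our knowledge, no last-iterate rate was known for the PDPS with a general convex-concave coupling, however small the step lengths. The corresponding question for the extragradient and optimistic gradient methods was settled in \cite{GPDO,GLG,COZ}. Those methods update both variables simultaneously, with a step length tied to the joint Lipschitz factor of $\nabla K$. Faster last-iterate rates are possible for other algorithms, for example through anchoring \cite{YR}. For the PDPS with constant step lengths they are not.

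\subsection{Outline}

Section~\ref{sec:bregman} collects facts on Bregman divergences, and Section~\ref{sec:pdps} recalls the algorithm. The convergence proof in Section~\ref{sec:conv} combines:
\begin{enumerate}[label=(\roman*)]
    \item An \textbf{asymmetry bound}: the monotonicity of the optimality conditions dominates $|B^0(u,v)-B^0(v,u)|$.
    \item \textbf{Testing against geometric averages} of past iterates. This produces a quantity that is both decreasing and summable. The averages appear only in the proof.
    \item A \textbf{Cauchy inequality on convex sets}, which converts divergences into norms even when $B^0$ is degenerate.
\end{enumerate}
Section~\ref{sec:modified} treats the modified method. In Section~\ref{sec:lower} we show that the rate is sharp, and that the hypotheses of \cite[Theorems 2 and 5]{V} in their full generality allow no last-iterate rate. Section~\ref{sec:further} lists what remains open.

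\section{Bregman divergences}
\label{sec:bregman}

Let $U$ be a Banach space and $J:U\to\R$ be G\^ateaux-differentiable. We write
\[
    B(u,v)=B_J(u,v):=J(u)-J(v)-\ip{DJ(v)}{u-v}
\]
for its Bregman divergence, which satisfies the three-point identity
\begin{equation}
    \label{eq:three}
    \ip{DJ(u)-DJ(v)}{u-\bar u}=B(\bar u,u)-B(\bar u,v)+B(u,v).
\end{equation}
The \emph{symmetrisation} and the \emph{asymmetry} of $B$ are
\begin{align*}
    \Bs(u,v)&:=B(u,v)+B(v,u)=\ip{DJ(u)-DJ(v)}{u-v},\\
    \Ba(u,v)&:=B(u,v)-B(v,u)=2J(u)-2J(v)-\ip{DJ(u)+DJ(v)}{u-v}.
\end{align*}
The asymmetry vanishes for quadratic $J$. Following \cite{V}, we call $B$ \emph{semi-elliptic} within $\Omega\subset U$ if $B\ge0$ on $\Omega\times\Omega$, and \emph{elliptic} if $B(u,v)\ge\frac\gamma2\norm{u-v}^2$ there for some $\gamma>0$. For convex $\Omega$, semi-ellipticity means that $J$ is convex on $\Omega$.

The next lemma is a version of the Baillon--Haddad theorem. For open convex sets it can be found in \cite{PAV}. Our sets may have empty interior.

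\begin{lemma}
    \label{lem:cauchy}
    Let $J\in C^1(U)$ be convex on a convex set $\Omega$, with $DJ$ $L$-Lipschitz on $\Omega$. Then
    \[
        \ip{DJ(u)-DJ(v)}{z}^2\le L\norm{z}^2\Bs(u,v)
        \quad(u,v\in\Omega,\ z\in\overline{\lin}(\Omega-\Omega)).
    \]
\end{lemma}

\begin{proof}
    By continuity we may take $z\in\lin(\Omega-\Omega)$. There is then a polytope $\Pi\subset\Omega$ with $u,v\in\Pi$ and $z\in\lin(\Pi-\Pi)$. Again by continuity, we may take $u$ and $v$ in the relative interior of $\Pi$. Let $J_\varepsilon$ be a mollification of $J$ within the affine hull of $\Pi$. For small $\varepsilon$, the symmetric form $Q:=\int_0^1D^2J_\varepsilon(v+t(u-v))\,dt$ on $\lin(\Pi-\Pi)$ is positive semidefinite with $Q(z,z)\le L\norm z^2$. Hence $Q(u-v,z)^2\le L\norm z^2Q(u-v,u-v)$. This is the claim for $J_\varepsilon$, and we let $\varepsilon\to0$.
\end{proof}

We also need to know how divergences behave under averaging. Fix $u^j\in U$ and $h^j\in U^*$ for $j\ge1$, and put $g^j:=DJ(u^j)$. For a finitely supported probability vector $\nu$, write $u_\nu:=\sum_j\nu_ju^j$, and likewise $g_\nu$ and $h_\nu$. Define
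\begin{align}
    \label{eq:C}
    \cC(\nu)&:=\sum_j\nu_j\ip{h^j}{u^j-u_\nu}=\frac12\sum_{i,j}\nu_i\nu_j\ip{h^i-h^j}{u^i-u^j},\\
    \label{eq:Anu}
    \cA(\nu)&:=\frac12\sum_j\nu_j\Ba(u_\nu,u^j)=J(u_\nu)-\sum_j\nu_jJ(u^j)+\frac12\sum_j\nu_j\ip{g^j}{u^j-u_\nu}.
\end{align}

\begin{lemma}
    \label{lem:mix}
    Let $n\ge1$ and $t\in[0,1]$, and put $\nu^t:=(1-t)\nu+t\mathbf 1_n$, where $\mathbf 1_n$ is the unit mass at $n$. With
    \[
        \Delta:=u^n-u_\nu,\quad s:=\ip{g^n-g_\nu}{\Delta},\quad I_t:=(1-t)J(u_\nu)+tJ(u^n)-J(u_\nu+t\Delta),
    \]
    we have
    \begin{align}
        \label{eq:mixC}
        \cC(\nu^t)&=(1-t)\cC(\nu)+t(1-t)\ip{h^n-h_\nu}{\Delta},\\
        \label{eq:mixA}
        \cA(\nu^t)&=(1-t)\cA(\nu)-I_t+\tfrac12t(1-t)s,\\
        \label{eq:mixB}
        B(u_\nu,u^n)&=\cA(\nu)+\tfrac12s+\tfrac12\textstyle\sum_j\nu_j\Ba(u^j,u^n).
    \end{align}
\end{lemma}

\begin{proof}
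    The mean of the points under $\nu^t$ is $u_\nu+t\Delta$. Inserting this into the first sum in \eqref{eq:C} gives \eqref{eq:mixC}. The same formula with $g$ in place of $h$, used in \eqref{eq:Anu}, gives \eqref{eq:mixA}. Finally,
    \[
        \frac12\sum_j\nu_j\Ba(u^j,u^n)=\sum_j\nu_jJ(u^j)-J(u^n)+\frac12\ip{g^n+g_\nu}{\Delta}-\frac12\sum_j\nu_j\ip{g^j}{u^j-u_\nu}.
    \]
    Adding $\cA(\nu)+s/2$ leaves $J(u_\nu)-J(u^n)+\ip{g^n}{\Delta}=B(u_\nu,u^n)$.
\end{proof}

\section{Primal-dual proximal splitting}
\label{sec:pdps}

\subsection{Optimality conditions and gaps}

The critical points of \eqref{eq:S} are the roots of
\[
    H(u):=\begin{pmatrix}\partial F(x)+\nabla_xK(x,y)\\ \partial G_*(y)-\nabla_yK(x,y)\end{pmatrix}.
\]
We call $\dist(0,H(u))$ the \emph{residual}. With $\cL(x,y):=F(x)+K(x,y)-G_*(y)$, the \emph{Lagrangian gap} and the \emph{partial gap} over a set $S\subset\dom F\times\dom G_*$ are
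\[
    \cG(u,\bar u):=\cL(x,\bar y)-\cL(\bar x,y)\quad\text{and}\quad\cG_S(u):=\sup_{\bar u\in S}\cG(u,\bar u).
\]
The partial gap is non-negative if $S$ contains a saddle point.

\subsection{Algorithm formulation}

The method of \cite{V} determines $u^{k+1}$ from
\begin{equation}
    \label{eq:pdps}
    0\in H(u^{k+1})+\nabla J^0(u^{k+1})-\nabla J^0(u^k).
\end{equation}
With $J^0$ from \eqref{eq:J0}, the two lines of this inclusion can be solved one after the other:
\begin{block}{Primal-dual proximal splitting (PDPS)}
For $k\in\N$, set
\begin{align*}
    x^{k+1}&:=\prox_{\tau F}(x^k-\tau\nabla_xK(x^k,y^k)),\\
    y^{k+1}&:=\prox_{\sigma[G_*-2K(x^{k+1},\cdot)]}(y^k-\sigma\nabla_yK(x^k,y^k)).
\end{align*}
\end{block}
For $K(x,y)=\ip{A(x)}{y}$, the dual step is $y^{k+1}=\prox_{\sigma G_*}(y^k+\sigma[2A(x^{k+1})-A(x^k)])$. The block-adapted method of \cite{V} is the PDPS for blockwise rescaled inner products, so it needs no separate treatment. If $\tau^{-1}N_X$ and $\sigma^{-1}N_Y$ in \eqref{eq:J0} are replaced by general functions $J_X$ and $J_Y$, then \eqref{eq:pdps} is the \emph{primal-dual Bregman-proximal splitting} (PDBS).

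\section{Convergence theory}
\label{sec:conv}

We first work with an abstract Bregman-proximal method in a Banach space. From Section~\ref{sec:verify} on, we specialise to the PDPS.

\subsection{A fundamental estimate}
\label{sec:fund}

Let $H:U\rightrightarrows U^*$ and $B=B_J$. With $g^k=DJ(u^k)$, we consider sequences satisfying
\begin{equation}
    \label{eq:BP}\tag{BP}
    0=h^{k+1}+g^{k+1}-g^k+e^{k+1}-e^k,\quad h^{k+1}\in H(u^{k+1})\quad(k\in\N).
\end{equation}
The perturbations $e^k\in U^*$ will be zero until Section~\ref{sec:modified}.

\begin{block}{Standing assumption}
In Sections~\ref{sec:fund} and~\ref{sec:abstract}, the sequence $\{u^k\}_{k\in\N}$ satisfies \eqref{eq:BP} and lies in a convex set $\Omega$ within which $B$ is semi-elliptic. There are $\kappa\ge1$ and $V:\Omega\to U^*$ such that $H-V$ is monotone on $\Omega$ and the \emph{asymmetry bound} holds:
\begin{equation}
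    \label{eq:A}\tag{A}
    |\Ba(u,v)|\le\kappa\ip{V(u)-V(v)}{u-v}\quad(u,v\in\Omega).
\end{equation}
\end{block}

In particular $H$ is monotone on $\Omega$, with
\begin{equation}
    \label{eq:AH}
    |\Ba(u,u')|\le\kappa\ip{h-h'}{u-u'}\quad(u,u'\in\Omega,\ h\in H(u),\ h'\in H(u')).
\end{equation}
The bound also passes to averages. Apply \eqref{eq:A} to each term of the first sum in \eqref{eq:Anu}. The contribution of $V(u_\nu)$ sums to zero, so
\begin{equation}
    \label{eq:AC}
    |\cA(\nu)|\le\frac\kappa2\sum_j\nu_j\ip{V(u^j)}{u^j-u_\nu}\le\frac\kappa2\cC(\nu).
\end{equation}
The last step uses the double sum in \eqref{eq:C} and the monotonicity of $H-V$.

We now fix $0<\eta\le1/(2+2\kappa)$ and $\rho:=1-\eta\ge3/4$. For $k\ge1$ we use the weights
\[
    \pi^1:=\mathbf 1_1,\qquad\pi^{k+1}:=\rho\pi^k+\eta\mathbf 1_{k+1},\qquad\check\pi^k:=\eta\pi^k+\rho\mathbf 1_{k+1}.
\]
Let $\tilde u^k$, $\tilde g^k$, and $\tilde h^k$ be the means under $\pi^k$. Write $\cA_k,\cC_k$ for the values of $\cA,\cC$ at $\pi^k$, and $\check\cA_k,\check\cC_k$ for their values at $\check\pi^k$. Further, set
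\[
    w^k:=u^k-\tilde u^k,\quad p^k:=\eta\tilde u^k+\rho u^{k+1},\quad b_k:=B(\tilde u^k,u^k),\quad q_k:=B(p^k,u^k).
\]
Since $\Omega$ is convex, $b_k,q_k\ge0$. The definitions give
\begin{equation}
    \label{eq:w}
    w^{k+1}=\rho(u^{k+1}-\tilde u^k)=p^k-\tilde u^k=\rho(w^k+u^{k+1}-u^k).
\end{equation}
With $M_k:=\sum_j\pi^k_j\ip{h^{k+1}-h^j}{u^{k+1}-u^j}\ge0$, the double sum in \eqref{eq:C} gives
\begin{equation}
    \label{eq:CM}
    \cC_{k+1}=\rho^2\cC_k+\eta\rho M_k\quad\text{and}\quad\check\cC_k=\eta^2\cC_k+\eta\rho M_k=\cC_{k+1}-(\rho-\eta)\cC_k.
\end{equation}
Finally, let $f^k:=\tilde g^k-g^k-\frac\rho\eta\tilde h^k$. Then $f^{k+1}=\rho(f^k+g^k-g^{k+1}-h^{k+1})$, so by \eqref{eq:BP},
\begin{equation}
    \label{eq:f}
    f^1=-\tfrac\rho\eta h^1\quad\text{and}\quad f^{k+1}=\rho(f^k+e^{k+1}-e^k).
\end{equation}

\begin{theorem}
    \label{thm:fund}
    Let $E_k:=b_k-\cA_k+\bigl(\frac{\rho^2}{\eta}-\frac\kappa2(\rho-\eta)\bigr)\cC_k$. For all $k\ge1$,
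    \begin{equation}
        \label{eq:Ebounds}
        b_k+\frac{\rho}{2\eta}\cC_k\le E_k\le b_k+\frac1\eta\cC_k
    \end{equation}
    and
    \begin{equation}
        \label{eq:D}\tag{D}
        E_{k+1}+q_k+\tfrac12\cC_{k+1}\le E_k+\ip{f^k-f^{k+1}}{w^{k+1}}.
    \end{equation}
\end{theorem}

\begin{proof}
    By \eqref{eq:AC}, $E_k-b_k$ lies between $\frac\rho\eta(\rho-\kappa\eta)\cC_k$ and $(\frac{\rho^2}\eta+\kappa\eta)\cC_k$. Our choice of $\eta$ gives $\rho-\kappa\eta\ge1/2$, and \eqref{eq:Ebounds} follows.

    We use Lemma~\ref{lem:mix} and its notation with $\nu=\pi^k$ and $n=k+1$. Thus $\nu^\eta=\pi^{k+1}$, $\nu^\rho=\check\pi^k$, and $w^{k+1}=\rho\Delta$. The definition of $f^k$ yields
    \[
        \rho(h^{k+1}-\tilde h^k)=(g^k-g^{k+1})+\eta(g^{k+1}-\tilde g^k)+(f^k-f^{k+1}).
    \]
    We test this with $w^{k+1}$ and use \eqref{eq:mixC} on the left:
    \begin{equation}
        \label{eq:tested}
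        \frac\rho\eta(\cC_{k+1}-\rho\cC_k)=\ip{g^k-g^{k+1}}{w^{k+1}}+\eta\rho s+\ip{f^k-f^{k+1}}{w^{k+1}}.
    \end{equation}
    By \eqref{eq:w},
    \[
        b_k-q_k=J(\tilde u^k)-J(p^k)+\ip{g^k}{w^{k+1}},\quad
        b_{k+1}=J(\tilde u^{k+1})-J(u^{k+1})+\ip{g^{k+1}}{w^{k+1}}.
    \]
    Therefore $\ip{g^k-g^{k+1}}{w^{k+1}}=b_k-q_k-b_{k+1}-I_\eta-I_\rho$. On the other hand, adding \eqref{eq:mixA} for $t=\eta$ and $t=\rho$ gives $\eta\rho s-I_\eta-I_\rho=\cA_{k+1}+\check\cA_k-\cA_k$. Hence \eqref{eq:tested} is the identity
    \[
        b_{k+1}-\cA_{k+1}+\frac\rho\eta\cC_{k+1}+q_k=b_k-\cA_k+\frac{\rho^2}\eta\cC_k+\check\cA_k+\ip{f^k-f^{k+1}}{w^{k+1}}.
    \]
    By \eqref{eq:AC} and \eqref{eq:CM}, $\check\cA_k\le\frac\kappa2\cC_{k+1}-\frac\kappa2(\rho-\eta)\cC_k$. We obtain \eqref{eq:D} because
    \[
        \Bigl(\frac\rho\eta-\frac\kappa2\Bigr)-\Bigl(\frac{\rho^2}\eta-\frac\kappa2(\rho-\eta)\Bigr)=\rho-\kappa\eta\ge\frac12.\qedhere
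    \]
\end{proof}

\begin{remark}
    The quantity $\cC(\nu)$ is the one in the transportation formula of \cite{BSS}. Geometrically weighted monotonicity inequalities are familiar from the control-theoretic analysis of algorithms \cite{LRP}, and geometric averages of iterates are a part of the golden ratio algorithm \cite{Malitsky}. Here the weights serve to make all the error from $J$ not being quadratic collect into the single term $\check\cA_k$.
\end{remark}

\subsection{Convergence of the divergence between iterates}
\label{sec:abstract}

To use \eqref{eq:D}, we compare $b_k$ with $B(u^{k+1},u^k)$ in both directions.

\begin{lemma}
    \label{lem:compare}
    For all $k\ge1$, we have $\bigl|\rho^2B(u^{k+1},u^k)+\eta\rho b_k-\eta b_{k+1}-\rho q_k\bigr|\le\kappa\cC_{k+1}$.
\end{lemma}

\begin{proof}
    We keep the notation of the previous proof. Replacing $J$ by $B(\cdot,v)$ does not change $I_t$, as the two functions differ by an affine one. The choices $v=u^k$ and $v=u^{k+1}$ give
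    \[
        I_\rho=\eta b_k+\rho B(u^{k+1},u^k)-q_k\quad\text{and}\quad I_\eta=\rho B(\tilde u^k,u^{k+1})-b_{k+1}.
    \]
    So we have to estimate $\rho I_\rho-\eta b_{k+1}$. Let $a:=\frac12\sum_j\pi^k_j\Ba(u^j,u^{k+1})$. From \eqref{eq:mixA} and \eqref{eq:mixB},
    \[
        I_\rho=\eta\cA_k-\check\cA_k+\tfrac12\eta\rho s\quad\text{and}\quad b_{k+1}=\rho a+\cA_{k+1}+\tfrac12\rho^2s.
    \]
    The terms in $s$ cancel, leaving $\rho I_\rho-\eta b_{k+1}=\eta\rho\cA_k-\rho\check\cA_k-\eta\rho a-\eta\cA_{k+1}$. By \eqref{eq:AH}, $|a|\le\frac\kappa2M_k$. Using \eqref{eq:AC}, \eqref{eq:CM}, and $\eta\le\rho$, we conclude that
    \[
        |\rho I_\rho-\eta b_{k+1}|\le\frac\kappa2\bigl(\eta\rho\cC_k+\rho\check\cC_k+\eta\rho M_k+\eta\cC_{k+1}\bigr)=\kappa\eta\rho(\cC_k+M_k)\le\kappa\cC_{k+1}.\qedhere
    \]
\end{proof}

The next result involves neither ellipticity nor Lipschitz factors.

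\begin{theorem}[Bregman-proximal method]
    \label{thm:abstract}
    Let $e^k\equiv0$ and $\hat u\in\Omega\cap H^{-1}(0)$. Suppose that $\Lambda:=\sup_{i,j\ge1}\ip{h^1}{u^i-u^j}$ is finite, as it is for bounded iterates. Then, for a constant $c_\kappa$ depending only on $\kappa$,
    \[
        \Bs(u^{N+1},u^N)\le c_\kappa\frac{B(\hat u,u^0)+\Lambda}{N}\quad(N\ge1).
    \]
    Moreover, $\Bs(u^{N+1},u^N)=o(1/N)$.
\end{theorem}

\begin{proof}
    As in \cite[Theorem 1]{V}, testing \eqref{eq:BP} with $u^{k+1}-\hat u$ and using \eqref{eq:three} gives
    \begin{equation}
        \label{eq:F}\tag{F}
        B(\hat u,u^{k+1})+B(u^{k+1},u^k)+\ip{h^{k+1}}{u^{k+1}-\hat u}=B(\hat u,u^k).
    \end{equation}
    All the terms are non-negative, so $\sum_kB(u^{k+1},u^k)\le B(\hat u,u^0)$.

    Take $\eta=1/(2+2\kappa)$. By \eqref{eq:f}, $f^k-f^{k+1}=-\rho^kh^1$. By \eqref{eq:w}, the last term of \eqref{eq:D} is thus at most $\rho^{k+1}\Lambda$. Hence $\Psi_k:=E_k+\rho^{k+1}\Lambda/\eta\ge0$ satisfies
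    \begin{equation}
        \label{eq:Psi}
        \Psi_{k+1}+q_k+\tfrac12\cC_{k+1}\le\Psi_k.
    \end{equation}
    Since $b_1=\cC_1=E_1=0$, this gives $\sum_k\cC_k\le2\Lambda/\eta$. Lemma~\ref{lem:compare} shows that $\eta b_{k+1}-\eta\rho b_k\le B(u^{k+1},u^k)+\kappa\cC_{k+1}$. Summing, $\eta^2\sum_kb_k\le B(\hat u,u^0)+2\kappa\Lambda/\eta$. With \eqref{eq:Ebounds}, we get
    \[
        \sum_{k\ge1}\Psi_k\le2\eta^{-4}\bigl(B(\hat u,u^0)+\Lambda\bigr).
    \]
    As $\Psi_k$ is non-increasing, $N\Psi_N$ has the same bound. Also $N\Psi_N\le2\sum_{k\ge N/2}\Psi_k\to0$.

    It remains to bound $\Bs(u^{N+1},u^N)$ by a multiple of $\Psi_N$. By \eqref{eq:Psi} and \eqref{eq:Ebounds},
    \[
        b_{N+1}+q_N+(1+\kappa)\cC_{N+1}\le\Psi_N.
    \]
    Lemma~\ref{lem:compare} therefore gives $\rho^2B(u^{N+1},u^N)\le\Psi_N$. Since $\pi^N_N\ge\eta$, \eqref{eq:AH} and \eqref{eq:CM} give
    \[
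        |\Ba(u^{N+1},u^N)|\le\frac{\kappa M_N}{\eta}\le\frac{\kappa\cC_{N+1}}{\eta^2\rho}\le\frac{\Psi_N}{\eta^2\rho}.
    \]
    The claims follow from $\Bs=2B-\Ba$.
\end{proof}

\subsection{Asymmetry of the primal-dual divergence}
\label{sec:verify}

We return to Section~\ref{sec:pdps}, taking $J=J^0$, $B=B^0$, and $\Omega:=\dom F\times\dom G_*$.

\begin{assumption}
    \label{ass:main}
    The operator $H$ has a root $\hat u$, and $\nabla K$ is $L_{DK}$-Lipschitz on $\Omega$. For some $\gamma_F\ge0$ and $0\le\gamma_G<1/\sigma$, the functions $F-\gamma_FN_X$ and $G_*-\gamma_GN_Y$ are convex, and
    \[
        \tilde K(x,y):=K(x,y)+\gamma_FN_X(x)-\gamma_GN_Y(y)
    \]
    is convex-concave on $\Omega$.
\end{assumption}

For convex-concave $K$ we take $\gamma_F=\gamma_G=0$. Under the assumption, $\nabla J^0$ is Lipschitz on $\Omega$ with the factor $L:=\max\{\tau^{-1},\sigma^{-1}\}+L_{DK}$.

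\begin{lemma}
    \label{lem:asym}
    Suppose Assumption~\ref{ass:main} holds, and let $V:=(\nabla_x\tilde K,-\nabla_y\tilde K)$. Then $H-V$ is monotone, and \eqref{eq:A} holds with $\kappa=1$. Moreover,
    \begin{equation}
        \label{eq:partial}
        B_{-\tilde K(x,\cdot)}(y',y)\le\ip{V(u)-V(u')}{u-u'}\quad(u,u'\in\Omega).
    \end{equation}
\end{lemma}

\begin{proof}
    The operator $H-V=(\partial F-\gamma_FI)\times(\partial G_*-\gamma_GI)$ is monotone by assumption. The four numbers
    \begin{align*}
        T_1&:=B_{\tilde K(\cdot,y)}(x',x),&T_2&:=B_{\tilde K(\cdot,y')}(x,x'),\\
        T_3&:=B_{-\tilde K(x,\cdot)}(y',y),&T_4&:=B_{-\tilde K(x',\cdot)}(y,y')
    \end{align*}
    are non-negative. Writing them out, we find
    \[
        T_1+T_2+T_3+T_4=\ip{V(u)-V(u')}{u-u'}\quad\text{and}\quad T_1-T_2-T_3+T_4=\Ba_{\tilde K}(u',u).
    \]
    Since $J^0+\tilde K$ is quadratic, $\Ba=-\Ba_{\tilde K}$. Both estimates follow.
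\end{proof}

\begin{remark}
    The inequalities $T_2+T_3\ge0$ and $T_1+T_4\ge0$ are the estimate $a_K\le0$ of \cite[Lemma 5]{V}, where they verify the growth condition. We read them as a statement on the asymmetry of $B^0$.
\end{remark}

\begin{example}
    \label{ex:affine}
    Let $K(x,y)=\ip{A(x)}{y}$, with $A$ and $DA$ Lipschitz on $\dom F$ with factors $L_A$ and $L_{DA}$. Let $\norm y\le R_y$ on $\dom G_*$. Then on $\Omega$,
    \[
        B_K(u',u)\le L_A\norm{x'-x}\norm{y'-y}+\tfrac12L_{DA}R_y\norm{x'-x}^2,
    \]
    so $B^0$ is semi-elliptic within $\Omega$ if $\tau\sigma L_A^2+\tau L_{DA}R_y\le1$. The function $\tilde K$ is convex-concave on $\Omega$ for $\gamma_G=0$ and $\gamma_F\ge L_{DA}R_y$. If $Y=\R^m$, the components of $A$ are convex, and $\dom G_*\subset[0,\infty)^m$, we can take $\gamma_F=0$.
\end{example}

\subsection{Convergence of residuals, gaps, and iterates}

The asymmetry bound also identifies weak limits, with no weak continuity required of $\nabla K$.

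\begin{lemma}
    \label{lem:weak}
    Suppose Assumption~\ref{ass:main} holds. Then
    \begin{equation}
        \label{eq:gap}
        \cG(u,\bar u)\le\ip{h}{u-\bar u}\quad(u,\bar u\in\Omega,\ h\in H(u)).
    \end{equation}
    Let further $\{u^k\}\subset\Omega$ be bounded, let $H(u^k)\ni h^k\to0$, and let $B(v,u^k)$ converge for every $v\in H^{-1}(0)$. Then all weak cluster points of $\{u^k\}$ are roots of $H$, and any two of them satisfy $\Bs(v_1,v_2)=0$.
\end{lemma}

\begin{proof}
    For $u\in\Omega$, the functions $\cL(\cdot,y)$ and $-\cL(x,\cdot)$ are convex and lower semicontinuous. The two components of $H(u)$ are their subdifferentials at $x$ and $y$. Adding the subgradient inequalities gives \eqref{eq:gap}.

    It also follows that $\cG(\cdot,\bar u)$ is weakly lower semicontinuous for $\bar u\in\Omega$. By \eqref{eq:gap}, a weak cluster point $v$ thus satisfies $\cG(v,\bar u)\le0$ for all $\bar u\in\Omega$. Hence $v\in\Omega$ is a saddle point, and $0\in H(v)$.

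    Let $v_1$ and $v_2$ be weak cluster points. By \eqref{eq:AH}, $|\Ba(u^k,v_i)|\le\ip{h^k}{u^k-v_i}\to0$. So $B(u^k,v_i)$ converges along with $B(v_i,u^k)$. Up to a constant, $B(u^k,v_1)-B(u^k,v_2)$ equals $\ip{\nabla J^0(v_2)-\nabla J^0(v_1)}{u^k}$. Equating the limits of this expression along the two subsequences gives $\Bs(v_1,v_2)=0$.
\end{proof}

\begin{theorem}[Last-iterate convergence]
    \label{thm:main}
    Suppose Assumption~\ref{ass:main} holds and $B^0$ is semi-elliptic within $\Omega=\dom F\times\dom G_*$. Let $u^0\in\Omega$ and $r:=\norm{u^0-\hat u}$. Then the iterates of the PDPS are well defined. For a constant $c\ge1$ depending only on $\tau$, $\sigma$, $L_{DK}$, and $\gamma_G$, they satisfy:
    \begin{enumerate}[label=(\roman*)]
        \item\label{it:res} For all $N\ge1$, $\norm{u^N-\hat u}\le cr$ and
        \[
            \norm{u^N-u^{N-1}}+\dist(0,H(u^N))\le\frac{cr}{\sqrt N}.
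        \]
        The left-hand side is also $o(1/\sqrt N)$.
        \item\label{it:gap} For every bounded $S\subset\Omega$ containing $\hat u$, we have $\cG_S(u^N)=o(1/\sqrt N)$ and
        \[
            0\le\cG_S(u^N)\le\frac{cr\,(cr+\operatorname{diam}S)}{\sqrt N}\quad(N\ge1).
        \]
        \item\label{it:weak} The entire sequence $\{u^k\}_{k\in\N}$ converges weakly to a root of $H$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    The constant $c$ may grow from line to line. We first study a single step $u\mapsto u^+$ from $u\in\Omega$. By \eqref{eq:pdps}, it reads
    \begin{equation}
        \label{eq:step}
        \begin{aligned}
            \nabla_xJ^0(u)&\in\partial F(x^+)+\tau^{-1}x^+,\\
            \nabla_yJ^0(u)&\in\partial G_*(y^+)+\sigma^{-1}y^+-2\nabla_yK(x^+,y^+).
        \end{aligned}
    \end{equation}
    The second right-hand side is the subdifferential at $y^+$ of
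    \[
        (G_*-\gamma_GN_Y)-2\tilde K(x^+,\cdot)+(\sigma^{-1}-\gamma_G)N_Y,
    \]
    which is proper, lower semicontinuous, and $(\sigma^{-1}-\gamma_G)$-strongly convex. Hence $u^+\in\Omega$ exists and is unique. Roots of $H$ are fixed points of the step.

    Let $u,v\in\Omega$, $(\xi,\zeta):=u^+-v^+$, and $\beta:=\sqrt{L\Bs(u,v)}$. Since $\Omega$ is a product, $(\xi,0)$ and $(0,\zeta)$ belong to $\Omega-\Omega$. We subtract \eqref{eq:step} for $u$ and $v$, test with these two vectors, and apply Lemma~\ref{lem:cauchy}. This gives
    \[
        \tau^{-1}\norm\xi^2\le\beta\norm\xi\quad\text{and}\quad(\sigma^{-1}-\gamma_G)\norm\zeta^2\le\beta\norm\zeta+2L_{DK}\norm\xi\norm\zeta.
    \]
    Therefore
    \begin{equation}
        \label{eq:stab}
        \norm{u^+-v^+}^2\le c\,\Bs(u,v)\quad(u,v\in\Omega).
    \end{equation}

    By Lemma~\ref{lem:asym}, the standing assumption of Section~\ref{sec:fund} holds with $\kappa=1$, $e^k\equiv0$, and $h^k=\nabla J^0(u^{k-1})-\nabla J^0(u^k)$. The identity \eqref{eq:F} holds regardless of the finiteness of $\Lambda$. With \eqref{eq:AH} it shows for $k\ge1$ that
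    \[
        \Bs(u^k,\hat u)\le2B(\hat u,u^k)+\ip{h^k}{u^k-\hat u}\le2B(\hat u,u^0)\le Lr^2.
    \]
    Also $\Bs(u^0,\hat u)\le Lr^2$. Thus \eqref{eq:stab} gives $\norm{u^k-\hat u}\le cr$ for all $k$. Since $\norm{h^k}\le L\norm{u^k-u^{k-1}}$, we get $\Lambda\le cr^2$. Now Theorem~\ref{thm:abstract} and \eqref{eq:stab} show that $\norm{u^{N+2}-u^{N+1}}^2$ is at most $cr^2/N$, and is $o(1/N)$. The first two steps have length at most $cr$. As $\dist(0,H(u^N))\le\norm{h^N}$, this proves \ref{it:res}.

    Claim \ref{it:gap} follows from \ref{it:res}, \eqref{eq:gap}, and $\cG(u^N,\hat u)=-\cG(\hat u,u^N)\ge0$.

    For \ref{it:weak}, note that \eqref{eq:F} holds for every root in place of $\hat u$. So Lemma~\ref{lem:weak} applies. Any two weak cluster points are then fixed points with $\Bs(v_1,v_2)=0$. By \eqref{eq:stab}, they coincide.
\end{proof}

The theorem can be localised. We do not have to assume that the iterates remain near $\hat u$.

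\begin{corollary}
    \label{cor:local}
    Let $0\in H(\hat u)$ and $R>0$. Suppose the hypotheses of Theorem~\ref{thm:main} hold after adding to $F$ and $G_*$ the indicator functions of the closed balls of radius $R$ around $\hat x$ and $\hat y$. Let $u^0\in\dom F\times\dom G_*$ satisfy $c\norm{u^0-\hat u}<R$. Then the iterates of the restricted problem solve \eqref{eq:pdps} for the original problem, and satisfy \ref{it:res} and \ref{it:weak} for it. If $K$ is affine in $y$, they are its only iterates.
\end{corollary}

\begin{proof}
    By \ref{it:res}, the iterates and their weak limit lie in the interior of the balls, where the two operators $H$ agree. For $K$ affine in $y$, both steps are proximal maps of convex functions, so are uniquely determined.
\end{proof}

\begin{example}
    Let $K(x,y)=\ip{A(x)}{y}$ with $DA$ $L_{DA}$-Lipschitz near $\hat x$, and let $F$ be $\gamma_F$-strongly convex. By Example~\ref{ex:affine}, Corollary~\ref{cor:local} applies for small $R$ whenever
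    \[
        \gamma_F>L_{DA}\norm{\hat y}\quad\text{and}\quad\tau\sigma\norm{DA(\hat x)}^2+\tau L_{DA}\norm{\hat y}<1.
    \]
    No growth is required of $G_*$.
\end{example}

\begin{remark}
    For variants of the PDPS with a different dual step, local weak convergence of the entire sequence is proved in \cite{CMV1,CMV2} under three-point conditions on $K$ and, in infinite dimensions, weak continuity conditions.
\end{remark}

\section{Explicit dual steps}
\label{sec:modified}

When $K$ is not affine in $y$, the dual step of the PDPS is implicit in $K$. To avoid this, \cite[Section 5.3]{V} introduces the following method.

\begin{block}{Modified PDPS}
With $y^{-1}:=y^0$, for $k\in\N$ set
\begin{align*}
    x^{k+1}&:=\prox_{\tau F}(x^k-\tau\nabla_xK(x^k,y^k)),\\
    d^{k+1}&:=2\nabla_yK(x^{k+1},y^k)+\nabla_yK(x^k,y^k)-2\nabla_yK(x^k,y^{k-1}),\\
    y^{k+1}&:=\prox_{\sigma G_*}(y^k+\sigma d^{k+1}).
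\end{align*}
\end{block}

\begin{assumption}
    \label{ass:mod}
    For each $x\in\dom F$, the map $\nabla_yK(x,\cdot)$ is $L_y$-Lipschitz on $\dom G_*$. For some $\varepsilon>0$,
    \[
        B^0(u,u')\ge\frac\varepsilon2\norm{u-u'}^2+2L_y\norm{y-y'}^2\quad(u,u'\in\Omega).
    \]
\end{assumption}

This is the strong form of the step length condition of \cite[Section 5.3]{V}, except that $\sqrt{L_y}$ is printed there in place of $L_y$. The application of Young's inequality behind that condition yields $L_y$, so we use this form.

\begin{theorem}[Last-iterate convergence, modified method]
    \label{thm:modified}
    Suppose Assumption~\ref{ass:main} holds with $\gamma_G=0$, and Assumption~\ref{ass:mod} holds. Then, for any $u^0\in\Omega$, the iterates of the modified PDPS satisfy Theorem~\ref{thm:main}\,\ref{it:res}--\ref{it:weak}, with $c$ depending only on $\tau$, $\sigma$, $L_{DK}$, $L_y$, and $\varepsilon$.
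\end{theorem}

\begin{proof}
    Let $P$ be the orthogonal projection onto $\overline{\lin}(\dom G_*-\dom G_*)$. Adding an element of $\ker P$ to a subgradient of $G_*$ gives another subgradient at the same point. The method therefore satisfies \eqref{eq:BP} with $J=J^0$ and
    \[
        e^k:=\bigl(0,\,2P[\nabla_yK(x^k,y^k)-\nabla_yK(x^k,y^{k-1})]\bigr),\qquad\norm{e^k}\le2L_y\norm{y^k-y^{k-1}}.
    \]
    By Lemma~\ref{lem:asym}, Section~\ref{sec:fund} applies with $\kappa=1$. We take $\theta:=16L_y/\varepsilon$ and $\eta:=1/(4+4\theta)$.

    \emph{Step 1: square-summability of the steps.} Let
    \[
        \Phi_k:=B(\hat u,u^k)+\ip{e^k}{u^k-\hat u}+L_y\norm{y^k-y^{k-1}}^2.
    \]
    Young's inequality and Assumption~\ref{ass:mod} give $\Phi_k\ge\frac\varepsilon2\norm{u^k-\hat u}^2$. Test \eqref{eq:BP} with $u^{k+1}-\hat u$. Using \eqref{eq:three}, the monotonicity of $H$, and
    \[
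        \ip{e^k}{u^{k+1}-u^k}\le L_y\norm{y^k-y^{k-1}}^2+L_y\norm{y^{k+1}-y^k}^2,
    \]
    we get $\Phi_{k+1}+\frac\varepsilon2\norm{u^{k+1}-u^k}^2\le\Phi_k$. Since $\Phi_0\le Lr^2/2$, it follows that
    \begin{equation}
        \label{eq:l2}
        \norm{u^k-\hat u}\le cr\quad\text{and}\quad\sum_k\norm{u^{k+1}-u^k}^2\le cr^2.
    \end{equation}

    \emph{Step 2: a second bound on the perturbation.} For $k\ge1$, let $z^k:=p^k-u^k=w^{k+1}-w^k$. Write $z_y$ and $p_y$ for the dual components of $z^k$ and $p^k$. The function $\phi:=-K(x^{k+1},\cdot)$ is convex on $\dom G_*$. As $\tilde y^k-p_y=\frac\rho\eta(p_y-y^{k+1})$, we deduce from \eqref{eq:three}, Jensen's inequality, and \eqref{eq:partial} that
    \[
        \frac\rho\eta\Bs_\phi(p_y,y^{k+1})\le B_\phi(\tilde y^k,y^{k+1})\le\sum_j\pi^k_jB_\phi(y^j,y^{k+1})\le M_k.
    \]
    We split $\nabla\phi(y^k)-\nabla\phi(y^{k+1})$ at $p_y$, and apply Lemma~\ref{lem:cauchy} to the second part. This gives
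    \[
        \norm{e^{k+1}}\le2L_y\norm{z_y}+2\sqrt{L_y\eta M_k/\rho}.
    \]
    Let $\Gamma:=\operatorname{diag}\bigl(\frac\varepsilon4I,(2L_y+\frac\varepsilon4)I\bigr)$ and $\norm u_\Gamma^2:=\ip{\Gamma u}{u}$, and define $\norm{\cdot}_{\Gamma^{-1}}$ likewise. By the Cauchy--Schwarz inequality in $\R^2$, $\rho^2\ge1/2$, and \eqref{eq:CM},
    \begin{equation}
        \label{eq:ebound}
        \norm{e^{k+1}}_{\Gamma^{-1}}^2\le2L_y\norm{z_y}^2+\frac{\theta\eta}{\rho}M_k\le\norm{z^k}_\Gamma^2+2\theta(\cC_{k+1}-\rho^2\cC_k).
    \end{equation}

    \emph{Step 3: a decreasing quantity.} Let $\tilde e^k:=e^k-f^k$. By \eqref{eq:f}, $\tilde e^{k+1}=\rho\tilde e^k+\eta e^{k+1}$ and $f^{k+1}=\rho(e^{k+1}-\tilde e^k)$. In any Hilbert norm, $\norm{\rho a+\eta a'}^2+\eta\rho\norm{a-a'}^2=\rho\norm a^2+\eta\norm{a'}^2$. Hence
    \begin{equation}
        \label{eq:filter}
        \frac1{2\eta}\norm{\tilde e^{k+1}}_{\Gamma^{-1}}^2+\frac12\norm{f^{k+1}}_{\Gamma^{-1}}^2\le\frac1{2\eta}\norm{\tilde e^k}_{\Gamma^{-1}}^2+\frac12\norm{e^{k+1}}_{\Gamma^{-1}}^2.
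    \end{equation}
    In \eqref{eq:D}, we have $q_k\ge\norm{z^k}_\Gamma^2$ and
    \[
        \ip{f^k-f^{k+1}}{w^{k+1}}\le\ip{f^k}{w^k}-\ip{f^{k+1}}{w^{k+1}}+\tfrac12\norm{f^k}_{\Gamma^{-1}}^2+\tfrac12\norm{z^k}_\Gamma^2.
    \]
    We add \eqref{eq:filter} to \eqref{eq:D} and insert these estimates and \eqref{eq:ebound}. For
    \[
        \Psi_k:=E_k-\theta\rho^2\cC_k+\ip{f^k}{w^k}+\frac12\norm{f^k}_{\Gamma^{-1}}^2+\frac1{2\eta}\norm{\tilde e^k}_{\Gamma^{-1}}^2,
    \]
    the result is $\Psi_{k+1}+\bigl(\frac12-\theta(1-\rho^2)\bigr)\cC_{k+1}\le\Psi_k$. Since $\theta(1-\rho^2)\le2\theta\eta\le1/2$, the sequence $\Psi_k$ is non-increasing. Moreover, by \eqref{eq:Ebounds} and $\theta\le1/(2\eta)$,
    \begin{equation}
        \label{eq:Psilower}
        \Psi_k\ge b_k-\tfrac12\norm{w^k}_\Gamma^2\ge\tfrac\varepsilon4\norm{w^k}^2.
    \end{equation}

    \emph{Step 4: conclusion.} With $u^{-1}:=u^0$, \eqref{eq:BP} gives
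    \begin{equation}
        \label{eq:hbound}
        \norm{h^{k+1}}\le c\bigl(\norm{u^{k+1}-u^k}+\norm{u^k-u^{k-1}}\bigr).
    \end{equation}
    By \eqref{eq:l2}, the sequences $e^k$ and $h^k$ thus have $\ell^2$-norm at most $cr$. So do $w^k$, $\tilde h^k$, and $f^k$, since each solves a recursion $a^{k+1}=\rho a^k+\iota^k$ with $\norm{a^1}+\norm{\iota}_{\ell^2}\le cr$. By \eqref{eq:mixC}, $\cC_{k+1}=\rho\cC_k+\eta\ip{h^{k+1}-\tilde h^k}{w^{k+1}}$, so $\sum_k\cC_k\le cr^2$. Finally, $b_k\le\frac L2\norm{w^k}^2$. Altogether $\sum_k\Psi_k\le cr^2$.

    By monotonicity, $\Psi_N\le cr^2/N$ and $\Psi_N=o(1/N)$. Since $u^{N+1}-u^N=w^{N+1}/\rho-w^N$, claim \ref{it:res} follows from \eqref{eq:l2}, \eqref{eq:Psilower}, and \eqref{eq:hbound}. Claim \ref{it:gap} follows as before. Step 1 applies to every root $v$ in place of $\hat u$. The last two terms of $\Phi_k$ tend to zero, so $B(v,u^k)$ converges. Lemma~\ref{lem:weak} and the ellipticity of $B^0$ now give \ref{it:weak}.
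\end{proof}

\section{Lower bounds}
\label{sec:lower}

\subsection{Sharpness of the rate}

As for the extragradient method \cite{GPDO}, slow rotations show that the rate cannot be improved.

\begin{example}
    Let $X=Y=\R$, $F=G_*=0$, $\tau=\sigma=1$, and $K(x,y)=axy$ with $a=1/(2\sqrt N)$. A step of the PDPS satisfies $x^+=x-ay$ and $y^+-ax^+=(1-a^2)y$. Since
    \[
        2J^0(u)=(x-ay)^2+(1-a^2)y^2=(y-ax)^2+(1-a^2)x^2,
    \]
    we get $J^0(u^+)=(1-a^2)J^0(u)$. For $u^0=(1,0)$ this gives $\frac32\norm{u^N}^2\ge(1-a^2)^N\ge\frac34$. Thus $\norm{H(u^N)}=a\norm{u^N}\ge1/\sqrt{8N}$. The partial gap over the unit ball also equals $\norm{H(u^N)}$.

    Given positive $\alpha_N\to0$, choose increasing $N_j$ with $\alpha_{N_j}\le4^{-j}$. Take the direct sum of these problems for $N=N_j$, with the initial points scaled by $2^{-j}$. For this single problem, $\limsup_N\sqrt N\norm{H(u^N)}/\alpha_N=\infty$.
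\end{example}

\subsection{Failure without the asymmetry bound}

Monotonicity of $H$ and ellipticity of $B^0$ cannot replace our assumptions. To show this, we use Whitney's extension theorem in Hilbert spaces \cite{Wells,ALM} in the following form. Let $S$ be a subset of a Hilbert space $Z$, and let $\vartheta:S\to\R$ and $v:S\to Z$ satisfy, for all $x,x'\in S$,
\begin{equation}
    \label{eq:whitney}
    |\vartheta(x')-\vartheta(x)-\ip{v(x)}{x'-x}|\le M\norm{x'-x}^2,\qquad\norm{v(x')-v(x)}\le M\norm{x'-x}.
\end{equation}
Then some $\Theta\in C^1(Z)$ has $\Theta=\vartheta$ and $\nabla\Theta=v$ on $S$, with $\nabla\Theta$ $CM$-Lipschitz for an absolute constant $C$.

\begin{theorem}
    \label{thm:norate}
    Let $0<\varepsilon<1/2$, and let $\alpha_N\to0$ be positive. There exist a Hilbert space $X=Y$, a linear operator $A$ with $\norm A\le\varepsilon$, functions $J_X,J_Y\in C^1(X)$ with $\nabla J_X-I$ and $\nabla J_Y-I$ $\varepsilon$-Lipschitz, and an initial point $u^0$, such that the PDBS for $F=G_*=0$ and $K(x,y)=\ip{Ax}{y}$ satisfies
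    \[
        \limsup_{N\to\infty}\norm{H(u^N)}/\alpha_N=\infty.
    \]
    The same iterates, the same monotone $H$, and the same elliptic $B^0$ arise from the PDPS for a problem \eqref{eq:S} with $\nabla K$ Lipschitz.
\end{theorem}

\begin{proof}
    We first fix $N$ and prescribe iterates that rotate faster and faster. We then interpolate $J_X$ and $J_Y$. Below, $\delta>0$ is small, and $C$ and the $O$-terms are independent of $\delta$ and $N$.

    \emph{Step 1: the iterates.} Let $Z:=L^2((0,2\delta^2);\mathbb C)$, regarded as a real Hilbert space, and $(Az)(\omega):=i\omega z(\omega)$. Then $A^*=-A$ and $\norm A\le2\delta^2$. Fix a real $\varphi\in C_c^\infty((1,2))$ of unit $L^2$-norm. For $0\le t\le N+1$ put
    \[
        \lambda_t:=\frac1{\delta^{-2}+\delta(N+1-t)}\le\delta^2\quad\text{and}\quad a_t(\omega):=\lambda_t^{-1/2}\varphi(\omega/\lambda_t).
    \]
    We have $\norm{a_t}=1$ and $\partial_t\lambda_t=\delta\lambda_t^2$. Consequently
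    \begin{equation}
        \label{eq:aest}
        \norm{\partial_ta_t}\le C\delta\lambda_t,\qquad\norm{\partial_t^2a_t}\le C\delta^2\lambda_t^2,\qquad\sum_{k=0}^N\lambda_k^2\le\delta.
    \end{equation}
    For $k\le t\le k+2$, we have $\lambda_t\le2\lambda_k$, and $a_t$ is supported in $[\lambda_k,4\lambda_k]$. With $z^k:=e^{i\omega k}a_k$, we can therefore define for $0\le k\le N$
    \[
        x^k:=y^k:=A^{-1}(z^{k+1}-z^k)\quad\text{and}\quad\zeta^k:=z^k+2Ax^k.
    \]
    For $k<N$, then,
    \begin{equation}
        \label{eq:mirror}
        z^{k+1}=z^k-A^*y^k\quad\text{and}\quad\zeta^{k+1}=\zeta^k+A(2x^{k+1}-x^k).
    \end{equation}
    These are the equations of the PDBS, provided $\nabla J_X(x^k)=z^k$ and $\nabla J_Y(y^k)=\zeta^k$.

    \emph{Step 2: distances.} Call a sequence $v^k$ \emph{small} if $\norm{v^k}\le C\delta$ and $\norm{v^{k+1}-v^k}\le C\delta\lambda_k$. For $k<l$ it then satisfies $\norm{v^l-v^k}\le C\delta d_{kl}$, where $d_{kl}:=\min\{1,\sum_{j=k}^{l-1}\lambda_j\}$. We have $x^k-z^k=e^{i\omega k}\beta_k$ for
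    \[
        \beta_k:=\frac{e^{i\omega}}{i\omega}(a_{k+1}-a_k)+\frac{e^{i\omega}-1-i\omega}{i\omega}a_k.
    \]
    By \eqref{eq:aest} and the location of the supports, $\norm{\beta_k}\le C\delta$, while $\norm{\beta_{k+1}-\beta_k}$ and $\norm{(e^{i\omega}-1)\beta_{k+1}}$ are at most $C\delta\lambda_k$. So $z^k-x^k$ is small. Likewise $\norm{z^{k+1}-z^k}\le C\lambda_k$. Hence $\norm{x^{k+1}-x^k}\le C\lambda_k$ and $\norm{A(x^{k+1}-x^k)}\le C\lambda_k^2$. So $\zeta^k-x^k$ is small as well.

    Taking imaginary parts gives $|z^l-z^k|\ge|a_l\sin(\omega(l-k))|$ pointwise. Thus
    \[
        \norm{z^l-z^k}^2\ge\chi(\lambda_l(l-k))\quad\text{for}\quad\chi(t):=\int_1^2\varphi(s)^2\sin^2(st)\,ds.
    \]
    The function $\chi$ is continuous and positive on $(0,\infty)$, it tends to $1/2$ at infinity, and $\chi(t)/t^2$ has a positive limit at zero. Hence $\norm{z^l-z^k}\ge d_{kl}/C$. For small $\delta$ we conclude that
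    \begin{equation}
        \label{eq:sep}
        d_{kl}/C\le\norm{x^l-x^k}\le Cd_{kl}.
    \end{equation}

    \emph{Step 3: interpolation.} Let $\xi^k$ stand for either $z^k$ or $\zeta^k$. Put $v^k:=\xi^k-x^k$ and $\vartheta_k:=\sum_{j<k}\ip{v^j}{x^{j+1}-x^j}$. Since $\ip{x^j}{Ax^j}=0$, \eqref{eq:mirror} gives $\ip{x^j}{\xi^{j+1}-\xi^j}=O(\lambda_j^2)$. Therefore
    \[
        2\ip{v^j}{x^{j+1}-x^j}=\bigl(\norm{\xi^{j+1}}^2-\norm{v^{j+1}}^2\bigr)-\bigl(\norm{\xi^j}^2-\norm{v^j}^2\bigr)+O(\lambda_j^2).
    \]
    As $\norm{\xi^j}=1+O(\delta)$, summation and \eqref{eq:aest} give $|\vartheta_k|\le C\delta$. For $k<l$ it follows that
    \[
        |\vartheta_l-\vartheta_k-\ip{v^k}{x^l-x^k}|=\Bigl|\sum_{j=k}^{l-1}\ip{v^j-v^k}{x^{j+1}-x^j}\Bigr|\le C\delta d_{kl}^2.
    \]
    Here we estimate the left-hand expression if $d_{kl}=1$, and the sum otherwise. Exchanging $k$ and $l$ changes the left-hand side by at most $|\ip{v^l-v^k}{x^l-x^k}|\le C\delta d_{kl}^2$. By \eqref{eq:sep}, the data $(\vartheta_k,v^k)$ at the points $x^k$ satisfy \eqref{eq:whitney} with $M=C\delta$.

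    We now fix $\delta$, depending on $\varepsilon$ but not on $N$, so small that $\norm A\le\varepsilon$ and both extensions $\Theta$ have $\varepsilon$-Lipschitz gradients. The two functions $N_Z+\Theta$ are our $J_X$ and $J_Y$. Their gradients are bijective, so $(x^k,y^k)$ are the unique iterates of the PDBS. They satisfy $\norm{u^0}\le2$ and
    \[
        \norm{H(u^N)}\ge\norm{Ax^N}\ge\lambda_N\norm{x^N}\ge\delta^2/4.
    \]
    Subtracting an affine function from $\Theta$ does not change the iterates, so we may assume $\Theta(0)=0$ and $\nabla\Theta(0)=0$.

    \emph{Step 4: a single problem.} Choose increasing $N_j$ with $\alpha_{N_j}\le4^{-j}$, and carry out the construction for each $N=N_j$. On $X:=\ell^2(Z)$, let $A$ act componentwise. For both variables, take the generating function $N_X(x)+\sum_j4^{-j}\Theta_j(2^jx_j)$ with the respective extensions $\Theta_j$. Scale the $j$th initial point by $2^{-j}$. The components evolve independently, so $\norm{H(u^{N_j})}\ge2^{-j}\delta^2/4$. This proves the first claim.

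    For the second, take $\tau^{-1}=1-\varepsilon$ and $\sigma^{-1}=1+\varepsilon$, the convex functions $F:=J_X-\tau^{-1}N_X$ and $G_*:=\sigma^{-1}N_Y-J_Y$, and $K(x,y):=\ip{Ax}{y}-F(x)+G_*(y)$. This changes neither $H(u)=(A^*y,-Ax)$ nor $J^0$. The divergence $B^0$ is elliptic with the factor $1-2\varepsilon$.
\end{proof}

\begin{remark}
    The PDBS of Theorem~\ref{thm:norate} satisfies the hypotheses of \cite[Theorems 2 and 5]{V}. The absence of uniform last-iterate rates is known for optimistic follow-the-regularised-leader methods on matrix games \cite{forget}. That construction uses the boundary of the simplex, whereas ours is unconstrained and uses many frequencies.
\end{remark}

\section{Further directions}
\label{sec:further}

We have not optimised the constants, and we have not treated the inertial PDBS of \cite[Section 5.2]{V}. Theorem~\ref{thm:modified} requires $K$ to be concave in $y$ and $\varepsilon>0$. We do not know whether these restrictions can be removed. The method of \cite{HA} is covered for $K$ affine in $y$. For other couplings its deviation from \eqref{eq:pdps} does not take the form used in Section~\ref{sec:modified}, and a further argument would be needed.

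\end{document}
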